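# Global Convergence Precludes Acceleration for Periodic Momentum Methods in Nonconvex and Low Rank Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin proved that a restarted accelerated gradient method for $\min_U f(UU^T)$ has an accelerated local rate, and that it reaches critical points globally. The two results use different step sizes. We show that this conflict affects every linear first-order method with constant or periodic scalar coefficients, whatever its period and finite memory.

Suppose such a method has no cycle on functions with curvature in $[-\ell,L]$, in any dimension. Then its worst-case convergence factor per gradient on quadratics with curvature in $[\mu,L]$ is at least
$$\left(\frac{1-\mu/L}{1+\mu/\ell}\right)^4 .$$
For $\ell=L$, one step is thus worth at most four steps of gradient descent. The exponent four is attained as $\kappa=L/\mu\to\infty$, for all $3\sqrt{\mu L}\le\ell\le L$.

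For the low rank problem with large $\kappa$ and large enough rank, every such method with an accelerated local rate has a cycle at spectral distance $O(\kappa^{-1/4})$ from the solution, for some smooth strongly convex $f$. For the algorithm of Li and Lin and $\kappa\ge80$, we construct cycles at every rank and show that their global step size restriction is necessary up to a constant.

## 1 Introduction

We consider the factorized low rank problem
$$\min_{U\in\mathbb R^{n\times r}} g(U)=f(UU^T).\tag{1.1}$$
Here $f$ is $\mu$-strongly convex and $L$-smooth on the symmetric matrices, and its minimizer $X^*\succeq0$ has rank $r$. We write $\kappa=L/\mu$. Since $g$ is nonconvex, two things are usually asked of a method: its gradients should tend to zero wherever it starts, and it should be fast near a solution.

Li and Lin [1] gave both kinds of guarantee for a method that restarts Nesterov's scheme every $K+1$ steps. Treat the conditioning of the solution as constant.

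- Their local result [1, Lemma 5 and Theorem 4] takes a step size $\eta\asymp1/L$ and a period $K\asymp(\eta\mu)^{-1/2}$.
- Their global result [1, Lemma 6 and Theorem 5] needs $\eta=O(1/(KL))$.

Requiring this global step size together with this period forces $K=\Omega(\kappa)$, and the acceleration is lost. One may suspect that the global analysis is loose, or that a better schedule of steps, momenta and restarts would do both jobs. We prove that their step size bound has the right order, and that no periodic schedule does both.

### 1.1 Related Work

Local acceleration is well understood. Zhou, Cao and Gu [2] gave another accelerated method for (1.1). Feng and Yuan [3] proved an optimal local rate for Nesterov's method on $C^2$ functions under the Polyak–Łojasiewicz inequality. Global guarantees for nonconvex problems have been obtained by limiting the momentum [4], by testing function values [5], and by randomizing the coefficients [6]. A threshold of order $\sqrt{\mu L}$ on the negative curvature appears as a sufficient condition for acceleration in [7]. The oracle bound of Yue, Fang and Lin [8] concerns global rates. It does not prevent a globally convergent method from being fast near a minimizer.

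The closest negative results concern particular methods. Lessard, Recht and Packard [9] found a cycle of the heavy-ball method. Goujaud, Taylor and Dieuleveut [10] showed that, on smooth strongly convex functions, every tuning of it either cycles or is not accelerated on quadratics. Hernanz [11] determined its optimal rate constant on that class.

Optimizing the local rate subject to global convergence was studied in [12] for sector-bounded gradients and in [13] for strongly convex functions. In the latter case acceleration is possible. In control theory, phase limitations of multipliers give periodic orbits of time-invariant feedback systems [14, 15]. We know of no earlier bound for smooth nonconvex functions that covers all periods and memories.

Our proof uses several existing ideas: phase inequalities for matrix products [16], the inequality of Eremenko and Fryntov for polynomials with nonnegative coefficients [17], the matrix-tree polynomial of an Eulerian digraph [18], and a device modelled on Baernstein's star function [19]. We prove the versions that we need.

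### 1.2 Our Contributions

1. We bound the local rate of every periodic linear method without cycles (Theorem 1). The bound is nonasymptotic and does not depend on the period or the memory. It also applies to arbitrary prescribed coefficients if the output always improves on a noncritical starting point (Corollary 2).
2. If a method beats the bound and never repeats a query by design, it fails on a $C^\infty$ function from an open set of ordinary starting points (Theorem 3).
3. An explicit two-step method attains the bound as $\kappa\to\infty$, whenever $3\sqrt{\mu L}\le\ell\le L$ (Theorem 4).
4. The obstruction occurs in (1.1), with $f$ strongly convex and smooth everywhere and a perfectly conditioned solution. For general periodic linear methods we need a large enough rank (Theorem 5). For the algorithm of [1], every rank works (Theorem 6).

### 1.3 Notations and Assumptions

We write $\operatorname{spr}$ for the spectral radius, $a_+=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector. Arguments of complex numbers lie in $(-\pi,\pi]$.

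A differentiable function $h$ has *curvature in $[a,b]$* if $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex. For $0<\ell\le L$, let $\mathcal H(\ell,L)$ be the class of coercive functions with curvature in $[-\ell,L]$, on $\mathbb R^d$ for any $d$. Throughout, $0<\mu<L$.

#### 1.3.1 Periodic linear methods

**Definition 1.** A *periodic linear method* with period $N$ and memory $m$ is a recursion
$$\mathbf x_t=C\xi_t+D\mathbf p_t,\qquad \xi_{t+1}=A\xi_t+B\mathbf p_t .$$
The state is $\xi_t\in\mathbb R^{m\times d}$. The $N$ rows of $\mathbf x_t$ are the queries of period $t$, and the rows of $\mathbf p_t$ are the gradients at these queries. The matrices $A,B,C,D$ are real, $D$ is strictly lower triangular, and there is a vector $e$ with $Ae=e$ and $Ce=\mathbf 1$. The method starts *at rest* at $x$ if $\xi_0=ex^T$.

The coefficients may depend on $\mu,\ell,L$. The definition covers the heavy-ball and Nesterov methods with constant parameters, multistep methods, periodic step size schedules, and every scheme with prescribed coefficients that is restarted at fixed intervals. A restarted scheme has $m=1$, so all its states are rest states. We number the queries $x_0,x_1,\dots$ and their gradients $p_0,p_1,\dots$.

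On the function $\lambda x^2/2$, one period multiplies the state by the matrix polynomial
$$M(\lambda)=A+\lambda B(I-\lambda D)^{-1}C .$$
The *local factor* per gradient is
$$\rho[\mu,L]=\max_{\mu\le\lambda\le L}\big(\operatorname{spr}M(\lambda)\big)^{1/N}.$$
Starting at rest at $1$, the $k$-th query is a polynomial $E_k(\lambda)$ with $E_k(0)=1$. The method is *nonrepeating* if these polynomials are distinct. This holds when $\deg E_k=k$, as it does for the usual methods.

**Definition 2.** A *cycle* on $h$ is a run with $\xi_q=\xi_0$ for some $q\ge1$ in which some query has a nonzero gradient.

Along a cycle the iterates are bounded and the gradients do not tend to zero.

#### 1.3.2 Interpolation

The next lemma is in [20] for finite families and in [21] for arbitrary ones, after subtracting $\frac a2\|\cdot\|^2$.

**Lemma 1.** *Let $a<b$. A family $(x_i,p_i,h_i)$ satisfies $h(x_i)=h_i$ and $\nabla h(x_i)=p_i$ for some $h$ with curvature in $[a,b]$ if and only if, for all $i,j$,*
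$$h_i-h_j-\langle p_j,x_i-x_j\rangle\ge\frac a2\|x_i-x_j\|^2+\frac{\|p_i-p_j-a(x_i-x_j)\|^2}{2(b-a)}.\tag{1.2}$$

We also need a form without function values.

**Lemma 2.** *Given finitely many pairs $(x_i,p_i)$, put $y_i=Lx_i-p_i$ and $v_i=p_i+\ell x_i$. Suppose that $\sum_i\langle v_i,y_i-y_{\sigma(i)}\rangle\ge0$ for every permutation $\sigma$. Then $\nabla h(x_i)=p_i$ for all $i$, for some $h\in\mathcal H(\ell,L)$.*

*Proof.* The pairs $(y_i,v_i)$ are cyclically monotone. By Rockafellar's theorem [22, Theorem 24.8], there is a closed convex $\psi$ with $v_i\in\partial\psi(y_i/(L+\ell))$. Add to $\psi$ the indicator of a ball containing these points.

The Moreau envelope $\varphi(x)=\min_y\{\psi(y)+\frac{L+\ell}2\|x-y\|^2\}$ has curvature in $[0,L+\ell]$. Its gradient at $(y_i+v_i)/(L+\ell)=x_i$ is $v_i$. Take $h=\varphi-\frac\ell2\|\cdot\|^2$. It is coercive because $h(x)=\frac L2\|x\|^2+O(\|x\|)$ at infinity. ∎

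## 2 The Spectrum of a Method without Cycles

In this section we show that the absence of cycles restricts $M(\lambda)$ at *complex* $\lambda$. We begin with a Jensen formula for rays.

**Lemma 3.** *Let $Q\ne0$ be a real polynomial with nonzero roots $s_j$, counted with multiplicity. For $0\le\alpha\le\pi$,*
$$\int_0^\infty\log\left|\frac{Q(te^{i\alpha})}{Q(t)}\right|\frac{dt}t=\sum_j\left[\pi(\alpha-|\arg s_j|)_+-\frac{\alpha^2}2\right].$$
*The integral of the absolute value is at most a universal constant times $\deg Q$.*

*Proof.* For $0\le\beta\le2\pi$, the substitution $t\mapsto1/t$ and the series of the logarithm give
$$I(\beta):=\int_0^\infty\log\frac{|t-e^{i\beta}|}{t+1}\frac{dt}t=-2\sum_{k\ge1}\frac{\cos k\beta}{k^2}-\frac{\pi^2}6=-\frac{(\pi-\beta)^2}2 .$$
These integrals converge absolutely, uniformly in $\beta$. By scaling, the contribution of a root depends only on its argument. Averaged with its conjugate, a root with $|\arg s_j|=\beta$ contributes
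$$\tfrac12I(|\alpha-\beta|)+\tfrac12I(\alpha+\beta)-I(\beta)=\pi(\alpha-\beta)_+-\tfrac12\alpha^2 .\qquad∎$$

The next lemma is the source of the independence from the period.

**Lemma 4.** *Let $P$ be a $J\times J$ doubly stochastic matrix with positive entries, and let $\Lambda=I-P$. Let $W\subset\mathbb C^J$ be an invariant subspace of a matrix $S$ such that $\operatorname{Re}(y^*\Lambda^TSy)<0$ for all nonzero $y\in W$. Suppose that the eigenvalues of $S|_W$ have arguments $\theta_1,\dots,\theta_k\in(0,\pi)$. Then, for $0\le\alpha\le\pi/2$,*
$$\sum_{j=1}^k(\alpha-\theta_j)\le\frac{J\alpha^2}{2\pi}.$$

*Proof.* We proceed in three steps.

*Step 1. Phases of a product.* A $k\times k$ matrix $G$ with positive definite Hermitian part is congruent to $\operatorname{diag}(1+i\tau_j(G))$. Here $\tau_1(G)\ge\tau_2(G)\ge\cdots$ are the generalized eigenvalues of $(G-G^*)/2i$ with respect to $(G+G^*)/2$. The number $\Phi(G)=\sum_j\arctan\tau_j(G)$ is a continuous choice of the argument of $\det G$.

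Let $G'$ be another such matrix. Each eigenvalue of $G^{-1}G'$ has the form $y^*G'y/y^*Gy$, so it avoids $(-\infty,0]$. The sum of the arguments of these eigenvalues is therefore continuous in $(G,G')$. It equals $\Phi(G')-\Phi(G)$ modulo $2\pi$, and both vanish at $G=G'=I$. The set of pairs $(G,G')$ is convex, so they are equal everywhere.

*Step 2. Comparison with $\Lambda$.* The form $y^*\Lambda^Ty$ depends only on $y$ modulo $\mathbf 1$, and its real part is positive for nonconstant $y$. Also $\mathbf 1\notin W$, since $\Lambda\mathbf 1=0$.

Let the columns of $Y$ be a basis of $W$. Apply Step 1 to $G=Y^*\Lambda^TY$ and $G'=-Y^*\Lambda^TSY$. The matrix $G^{-1}G'$ represents $-S|_W$, so
$$\sum_j(\theta_j-\pi)=\Phi(G')-\Phi(G)\ge-\frac{k\pi}2-\Phi(G).$$
Let $\Lambda_0$ be $\Lambda$ without its last row and column, and put $\vartheta_j=\pi/2-\arctan\tau_j(\Lambda_0^T)$. By the Courant–Fischer theorem, $\tau_j(G)\le\tau_j(\Lambda_0^T)$. Hence
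$$\sum_{j\le k}\theta_j\ge\sum_{j\le k}\vartheta_j .$$

*Step 3. The phases of $\Lambda$.* The polynomial $Q(z)=\det(\Lambda_0+z\Lambda_0^T)$ has the $J-1$ roots $e^{2i\vartheta_j}$, by the congruence in Step 1. The directed matrix-tree theorem gives
$$Q(z)=\sum_T\prod_{(i,j)\in T}(P_{ij}+zP_{ji}),$$
where $T$ ranges over the spanning trees directed toward the last vertex.

Thus $Q$ has nonnegative coefficients, and $|Q(te^{2i\alpha})|\le Q(t)$ for $t>0$. Apply Lemma 3 at the angle $2\alpha$ and pair conjugate roots. We obtain
$$4\pi\sum_j(\alpha-\vartheta_j)_+\le2(J-1)\alpha^2 .$$
Together with Step 2, this proves the lemma. ∎

Now introduce the mutually inverse maps
$$s(\lambda)=\frac{\lambda+\ell}{L-\lambda},\qquad\lambda(s)=\frac{Ls-\ell}{1+s}.$$
They match the curvatures in $(-\ell,L)$ with the positive half-line. With $\chi(\lambda,z)=\det(zI-M(\lambda))$, Jensen's formula gives
$$V(\lambda):=\frac1N\sum_{z\in\operatorname{spec}M(\lambda)}(\log|z|)_+=\frac1{2\pi N}\int_0^{2\pi}\log|\chi(\lambda,e^{i\omega})|\,d\omega .\tag{2.1}$$
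Since
$$\chi(\lambda,z)=\det\begin{pmatrix}zI-A&-B\\-\lambda C&I-\lambda D\end{pmatrix},$$
the degree of $\chi$ in $\lambda$ is at most $N$. So $V$ is subharmonic, and $V(\lambda)\le(\log|\lambda|)_++O(1)$.

**Lemma 5.** *Suppose that $\rho[\mu,L]<1$ and that the method has no cycle on $\mathcal H(\ell,L)$. Then, for $0\le\alpha<\pi$,*
$$\int_0^\infty\left[V(\lambda(te^{i\alpha}))-V(\lambda(t))\right]\frac{dt}t\le\alpha^2 .$$

*Proof.* For $|z|=1$, put $R_z(s)=(1+s)^N\chi(\lambda(s),z)$. This is a polynomial of degree $N$, with leading coefficient $\chi(L,z)\ne0$. Let $k_\alpha(z)$ be the sum of $(\alpha-|\arg s|)_+$ over its nonzero roots.

*Step 1. Periodic runs.* Fix $q$ and put $J=qN$. Run the scalar recursion for $q$ periods with an arbitrary input $p\in\mathbb R^J$, obtaining queries $x\in\mathbb R^J$. Each query depends only on earlier inputs. Taking a Schur complement, the linear map
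$$(\xi_0,p)\mapsto(\xi_0-\xi_q,\;p-\lambda x)$$
therefore has determinant $\det(I-M(\lambda)^q)$. This is nonzero at $\lambda=L$.

Hence the runs with $\xi_q=\xi_0$ are parametrized by $y=Lx-p\in\mathbb R^J$. On these runs, $v=p+\ell x$ equals $Sy$ for a real matrix $S$, and
$$p=(LS-\ell I)y/(L+\ell).\tag{2.2}$$
Since $v-sy=(1+s)(p-\lambda(s)x)$, there are nonzero constants $c,c'$ such that
$$\det(S-sI)=c(1+s)^J\det\big(I-M(\lambda(s))^q\big)=c'\prod_{z^q=1}R_z(s).\tag{2.3}$$

*Step 2. Duality.* Let $W_0$ be the real invariant subspace of $S$ belonging to its nonreal eigenvalues, and suppose $W_0\neq0$. Any nonzero $Y\in\mathbb R^{J\times d}$ with columns in $W_0$ defines a periodic run in $\mathbb R^d$. Its input is nonzero by (2.2). There is no cycle, so by Lemma 2 some permutation matrix $P$ satisfies
$$\operatorname{tr}\big(S^T(I-P)YY^T\big)<0 .$$
The matrices $YY^T$ of trace one form a compact convex set. By the minimax theorem, a single doubly stochastic $P$ satisfies $y^TS^T(I-P)y<0$ for all nonzero $y\in W_0$. A small perturbation makes its entries positive.

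For $\alpha\le\pi/2$, Lemma 4 now applies to the sum of the generalized eigenspaces of $S$ with arguments in $(0,\alpha)$.

*Step 3. Counting roots.* The matrix $S$ has no positive eigenvalue other than $\ell/L$. Indeed, by Lemma 2 and (2.2), a real eigenvector for any other positive eigenvalue would give a cycle. The multiplicity of $\ell/L=s(0)$ is at most $mN$, because $\chi(0,z)=0$ for at most $m$ values of $z$. Thus (2.3) and Step 2 give
$$\sum_{z^q=1}k_\alpha(z)\le\frac{qN\alpha^2}\pi+\alpha mN\qquad(\alpha\le\pi/2).$$
The function $k_\alpha$ is bounded, and it is continuous except possibly at the finitely many $z$ with $R_z(0)=0$. Dividing by $q$ and letting $q\to\infty$ shows that its mean on the unit circle is at most $N\alpha^2/\pi$.

The same bound holds for $\alpha>\pi/2$. Indeed, $k_\alpha\le k_{\pi/2}+N(\alpha-\pi/2)$ and $\alpha-\pi/4\le\alpha^2/\pi$.

*Step 4. Integration.* By (2.1), $NV(\lambda(s))$ is the mean over $|z|=1$ of $\log|R_z(s)|-N\log|1+s|$. Apply Lemma 3 to the real polynomials $R_zR_{\bar z}$ and $1+s$, and use Fubini's theorem. The terms $\alpha^2/2$ cancel. The integral in the statement is therefore $\pi/N$ times the mean of $k_\alpha$, which is at most $\alpha^2$. ∎

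## 3 Lower Bound on the Local Convergence Rate

Lemma 5 limits the growth of $M(\lambda)$ away from the real axis. A fast local rate forces such growth, because $M(0)$ has the eigenvalue $1$. The following theorem compares the two.

**Theorem 1.** *If a periodic linear method has no cycle on $\mathcal H(\ell,L)$, then*
$$\rho[\mu,L]\ge\left(\frac{1-\mu/L}{1+\mu/\ell}\right)^4 .\tag{3.1}$$

*Proof.* Suppose that $\rho[\mu,L]\le e^{-\gamma}$ with $0<\gamma<\infty$. We must show that $\gamma\le4\log(s(\mu)/s(0))$.

*Step 1. A subharmonic function.* The function $u=\frac1N\log\operatorname{spr}M$ is subharmonic by Vesentini's theorem [23, Theorem 6.4.2]. It satisfies $u(0)\ge0$, and $u\le-\gamma$ on $[\mu,L]$. Let $\Omega$ be the component of $\{u<0\}$ containing $[\mu,L]$.

The set $\Omega\cap\mathbb R$ is an interval. To see this, join two of its points by a path in $\Omega$. The path and its mirror image enclose the segment between them, so $u<0$ on that segment by the maximum principle. Let $\lambda_1\in[0,\mu)$ be the left endpoint of the interval.

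Define $w=\max\{u,-\gamma\}$ on $\Omega$, and $w=V$ elsewhere. Both expressions vanish on $\partial\Omega$. Hence $w$ is locally Hölder continuous, as the eigenvalues of $M$ are. It is subharmonic off $\partial\Omega$. On $\partial\Omega$ it satisfies the submean inequality, because $w\ge u$ everywhere and $w=u$ there. Moreover $w\le V$, and $w=-\gamma$ on $[\mu,L]$.

From now on, regard $w$ and $V$ as functions of $\zeta=x+i\theta$ through $\lambda=\lambda(e^\zeta)$. They are even and $2\pi$-periodic in $\theta$. By the growth bound on $V$, the function $w+\log|1+e^\zeta|$ extends subharmonically to all $\zeta$. So the negative part of the Laplacian of $w$ consists of masses of size at most $2\pi$ at the odd multiples of $i\pi$.

Put $x_0=\log s(\mu)$ and $x_1=\log s(\lambda_1)$. On the real axis, $w=V$ to the left of $x_1$, $V=0$ to the right of $x_1$, and $w=-\gamma$ on $[x_0,\infty)$.

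*Step 2. Integration along horizontal lines.* Define
$$F(x,\theta)=\int_{-\infty}^x\big[w(t+i\theta)-V(t)\big]dt-\int_x^\infty V(t)\,dt .$$
As $t\to-\infty$, Hölder continuity shows that $w(t+i\theta)$ and $V(t)$ converge exponentially to the same limit $w_\infty$, their value at $\lambda=-\ell$. Thus $F$ is finite and continuous. It differs from $\int_0^\infty[w(\zeta-t)-w_\infty]dt$ by an affine function of $x$. It has three properties.

(a) $F$ is subharmonic for $|\theta|<\pi$, and $F+\pi|\theta-\pi|$ is subharmonic for $0<\theta<2\pi$. This follows from the description of the Laplacian of $w$.

(b) $F(x,\theta)\le\theta^2$ for $|\theta|\le\pi$. This follows from $w\le V$, $V\ge0$, Lemma 5 and continuity.

(c) $F(x_1,0)=0$. Also $\partial_xF=w$, which equals $-\gamma$ on the half-line $[x_0,\infty)$ and tends to $-\gamma$ as $x\to\infty$, uniformly in $\theta$.

*Step 3. A comparison function.* Suppose that $\gamma>4(x_0-x_1)$. Choose $b$ with $x_0-x_1<b<\gamma/4$. Let $\omega=\sqrt{(x_0-\zeta)/b}$ with $\operatorname{Re}\omega\ge0$, and put
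$$F_0=-\frac{4b^2}3\operatorname{Re}\big[(\omega-1)^2(2\omega+1)\big],\qquad\mathcal P=\{\zeta:\ \operatorname{Re}\omega\le1,\ |\theta|\le\pi\}.$$
The region $\mathcal P$ is the part of the strip to the right of the parabola $x=x_0-b+\theta^2/(4b)$.

The function $F_0$ is continuous, and harmonic off the half-line $[x_0,\infty)$. Direct calculation gives $F_0=\theta^2$ on the parabola and $F_0(x_1,0)<0$. It also gives
$$\partial_xF_0=4b(\operatorname{Re}\omega-1),\qquad\partial_\theta F_0=\frac{2\theta}{\operatorname{Re}\omega}\quad(\theta\ne0).$$

*Step 4. The maximum principle.* By (c), $F-F_0$ is positive at $x_1\in\mathcal P$, and it tends to $-\infty$ as $x\to\infty$. So it has a positive maximum on $\mathcal P$, at some point $\zeta^*=x^*+i\theta^*$. We exclude every location.

- The point is not on the parabola, by (b).
- It is not on $[x_0,\infty)$, where $\partial_x(F-F_0)=4b-\gamma<0$.
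- It is not on the line $\theta=\pi$. There $\partial_\theta F_0\ge2\pi$, and $F$ is even about this line. Maximality would give, for some constant $c$,
$$F(\zeta)+\pi|\theta-\pi|\le F(\zeta^*)+c(x-x^*)-\pi|\theta-\pi|+O(|\zeta-\zeta^*|^2).$$
Averaging over a small circle contradicts (a). The line $\theta=-\pi$ is symmetric.
- It is not at any other point of $\mathcal P$. Otherwise the subharmonic function $F-F_0$ would be a positive constant up to the parabola.

This contradiction proves $\gamma\le4(x_0-x_1)$. Since $\lambda_1\ge0$, the theorem follows. ∎

Periodicity can be dropped if the method has a descent property of the kind used in [1, Lemma 6].

**Corollary 2.** *Let $x_k=x_0-\sum_{j<k}H_{kj}\nabla h(x_j)$ for $k\le N$, with arbitrary prescribed real $H_{kj}$. Suppose that $h(x_N)<h(x_0)$ whenever $h\in\mathcal H(\ell,L)$ and $\nabla h(x_0)\ne0$. Then*
$$\max_{\mu\le\lambda\le L}|E_N(\lambda)|\ge\left(\frac{1-\mu/L}{1+\mu/\ell}\right)^{4N}.$$

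*Proof.* Restart the scheme at $x_N$. The resulting periodic method has $M=E_N$. From a critical point it does not move, and from any other point it strictly decreases $h$ in one period. So it has no cycle, and Theorem 1 applies. ∎

### 3.1 Starting at Rest

A cycle could be unstable, or could require a special initial momentum. The next theorem removes both concerns. Its proof is in Appendix A.

**Theorem 3.** *Suppose that a nonrepeating periodic linear method violates (3.1). Then there are a $C^\infty$ function $h\in\mathcal H(\ell,L)$ and a nonempty open set of points from which the method, started at rest, converges to a cycle. In particular, its iterates are bounded and $\nabla h(x_k)\not\to0$.*

## 4 A Method Attaining the Bound

Theorem 1 gives $-\log\rho[\mu,L]\le(1+o(1))\,4\mu(1/\ell+1/L)$ as $\kappa\to\infty$. We now show that a method of period one attains this. Fix $\varepsilon\in(0,1)$ and put
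$$\delta=(1-\varepsilon)\min\left\{\sqrt{\frac2\kappa},\ 4\mu\Big(\frac1\ell+\frac1L\Big)\right\},$$
$$b=\kappa\delta^2,\qquad\tau=\min\{1,b+4\delta\},\qquad a=\frac{\kappa\delta(2-\delta)-\tau}{\kappa-1}.$$
With $p_k=\nabla h(x_k)$, consider
$$x_{k+1}=x_k+(1-a)(x_k-x_{k-1})-\frac bLp_k-\frac{\tau-a}L(p_k-p_{k-1}).\tag{4.1}$$
Placing a double root at curvature $\mu$ follows the design in [13], where the rate $\sqrt{2/\kappa}$ was obtained for strongly convex functions.

**Theorem 4.** *There is $\kappa_\varepsilon$ such that the following holds for all $\kappa\ge\kappa_\varepsilon$ and $0<\ell\le L$. Method (4.1) has $\rho[\mu,L]=1-\delta$. For every $h\in\mathcal H(\ell,L)$ and every initial state, $\sum_k\|\nabla h(x_k)\|^2<\infty$.*

The proof is in Appendix B. If $\ell\ge3\sqrt{\mu L}$ and $\kappa$ is large, the second term in the minimum is the smaller one. In this range the best value of $-\log\rho[\mu,L]$ among periodic linear methods without cycles is therefore
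$$(1+o(1))\,4\mu\left(\frac1\ell+\frac1L\right).$$
Consequently, such methods can accelerate if and only if $\ell=O(\sqrt{\mu L})$. Table 1 summarizes the case $\ell=L$.

**Table 1.** Local rates for large $\kappa$.

| Method | Cycles on $\mathcal H(L,L)$ | $-\log\rho[\mu,L]$ |
|---|---|---|
| Gradient descent, step $2/(L+\mu)$ | no | $\log\frac{\kappa+1}{\kappa-1}\sim2/\kappa$ |
| Method (4.1) | no | $\sim8(1-\varepsilon)/\kappa$ |
| Any periodic linear method without cycles | no | $\le4\log\frac{\kappa+1}{\kappa-1}\sim8/\kappa$ |
| Any accelerated periodic linear method | yes | $\Omega(1/\sqrt\kappa)$ |

## 5 The Low Rank Problem

The objective in (1.1) is far more special than a member of $\mathcal H(\ell,L)$. Nevertheless, it can reproduce any bounded trajectory on such a function.

Let $n=4r$ and $0<\sigma\le1/\sqrt2$. Using four blocks of $r$ rows, define
$$U_0=\frac1{\sqrt2}\begin{pmatrix}I\\I\\0\\0\end{pmatrix},\qquad U^*=\sqrt{1-\sigma^2}\,U_0+\sigma\begin{pmatrix}0\\0\\I\\0\end{pmatrix},\qquad X^*=U^*U^{*T}.$$
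The columns of $U^*$ are orthonormal, and $\|U_0-U^*\|_2\le\sqrt2\sigma$. Identify $\mathbb R^{2r}$ with the last $2r$ coordinates of $\mathbb R^n$, and let $\Pi$ be the orthogonal projector onto them. Let $e_1$ be the first unit vector of $\mathbb R^r$.

**Lemma 6.** *Let $\ell=\sigma^2L/10$ and $\mu\le\ell/4$. Let $h\in\mathcal H(\ell,\ell)$ be defined on $\mathbb R^{2r}$, and let $\mathcal B\subset\mathbb R^{2r}$ be bounded. For every small enough $t>0$, there is a $\mu$-strongly convex, $L$-smooth $f$ with $\nabla f(X^*)=0$ such that $U(x)=U_0+txe_1^T$ satisfies*
$$\nabla g(U(x))=t\nabla h(x)e_1^T\qquad(x\in\mathcal B).$$
*At these points, $\|U(x)-U^*\|_2\le2\sigma$, $\|U(x)\|_2\le2$ and $\|\nabla f(U(x)U(x)^T)\|_2\le L$.*

*Proof.* Put $a=U_0e_1$ and $c(x)=\ell x+\frac12\nabla h(x)$. At $X^*$ we prescribe the value $0$ and the gradient $0$. At
$$X(x)=U(x)U(x)^T=U_0U_0^T+t(ax^T+xa^T)+t^2xx^T$$
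we prescribe the value $\frac12\ell\sigma^2r+t^2h(x)$ and the gradient
$$G(x)=-\ell\Pi+t\big(ac(x)^T+c(x)a^T\big)-t^2\langle c(x),x\rangle aa^T .$$
Multiplying out gives $2G(x)U(x)=t\nabla h(x)e_1^T$. The three norm bounds hold for small $t$. It remains to verify (1.2) for the curvature interval $[\mu,L]$.

*Step 1. Two points $x,x'\in\mathcal B$.* With $\Delta=t(x-x')e_1^T$, we have
$$X(x)-X(x')=U(x')\Delta^T+\Delta U(x')^T+\Delta\Delta^T .$$
So the left side of (1.2) equals
$$t^2\big[h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle+\ell\|x-x'\|^2\big]\ge\frac\ell2t^2\|x-x'\|^2 .$$
The map $c(x)-\mu x$ is $\frac32\ell$-Lipschitz. Hence, uniformly on $\mathcal B$, the right side of (1.2) is at most
$$\left[\mu+\frac{9\ell^2}{4(L-\mu)}+O(t)\right]t^2\|x-x'\|^2 .$$
Since $\mu\le\ell/4$ and $\ell\le L/20$, the bracket is less than $\ell/2$ for small $t$.

*Step 2. A point of $\mathcal B$ and $X^*$.* At $t=0$,
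$$\|X(x)-X^*\|_F^2=2\sigma^2r,\qquad\langle G(x),X(x)-X^*\rangle=\ell\sigma^2r,\qquad\|G(x)\|_F^2=2r\ell^2 .$$
In either order of the two points, the left side of (1.2) is $\ell\sigma^2r/2$. The right side is at most
$$\mu\sigma^2r+\frac{r\ell^2}{L-\mu}\le\ell\sigma^2r\left(\frac14+\frac L{10(L-\mu)}\right)<\frac{\ell\sigma^2r}2 .$$
This strict inequality persists for small $t$, uniformly on $\mathcal B$. Lemma 1 now gives $f$. ∎

When $U^{*T}U^*=I$, $\nabla f(X^*)=0$ and $f$ is $C^2$, the nonzero eigenvalues of $\nabla^2g(U^*)$ lie in $[2\mu,4L]$. For $\kappa\ge2$ they fill this interval as $f$ ranges over $\frac c2\|X-X^*\|_F^2$ with $c\in[\mu,L]$. So $\rho[2\mu,4L]$ is the worst-case linearized factor of a method on these problems.

**Theorem 5.** *Let $0<\sigma\le1/\sqrt2$ and $\kappa\ge40/\sigma^2$. Suppose that a periodic linear method satisfies*
$$\rho[2\mu,4L]<\left(\frac{\kappa\sigma^2-20}{\kappa\sigma^2+20}\right)^4 .$$
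*Then, for every large enough $r$ (depending on the method) and $n=4r$, there is a $\mu$-strongly convex, $L$-smooth $f$ with minimizer $X^*$ such that the method has a cycle on $g$. All queries of the cycle satisfy*
$$\|U-U^*\|_2\le2\sigma,\qquad\|U\|_2\le2,\qquad\|\nabla f(UU^T)\|_2\le L .$$
*If the method is nonrepeating, $f$ can be chosen so that a run started at rest obeys these bounds and has $\nabla g\not\to0$.*

*Proof.* Put $\ell=\sigma^2L/10$. Since $\rho[2\mu,\ell]\le\rho[2\mu,4L]$, the method violates (3.1) with $(\mu,\ell,L)$ replaced by $(2\mu,\ell,\ell)$. Theorem 1, or Theorem 3 for the last claim, gives a bounded run on some $h\in\mathcal H(\ell,\ell)$.

Extend $h$ to $\mathbb R^{2r}$ by adding $\frac\ell2\|\cdot\|^2$ in the new coordinates. Apply Lemma 6 to the set of queries. Since $Ae=e$ and $Ce=\mathbf 1$, the map $x\mapsto U(x)$ carries this run to a run on $g$. ∎

Thus, for large $\kappa$, a method with $\rho[2\mu,4L]\le1-c/\sqrt\kappa$ cycles within spectral distance $O(\kappa^{-1/4})$ of the solution.

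Taking $\sigma^2=1/2$, the absence of such cycles forces $\rho[2\mu,4L]\ge1-O(1/\kappa)$. This order is attained by gradient descent with step $1/(18L)$. Its local factor is $1-1/(9\kappa)$. By [1, Theorem 2], its gradients are square summable along every run with $\|U\|_2\le2$ and $\|\nabla f(UU^T)\|_2\le L$.

### 5.1 The Method with Alternating Constraint

Algorithm 1 of [1] sets $Z^0=U^0$ and $\theta_0=1$, and performs, for $k=0,\dots,K$,
$$V^k=(1-\theta_k)U^k+\theta_kZ^k,\qquad Z^{k+1}=\operatorname{Proj}_{\Omega_S}\!\Big(Z^k-\frac\eta{\theta_k}\nabla g(V^k)\Big),$$
$$U^{k+1}=(1-\theta_k)U^k+\theta_kZ^{k+1},\qquad\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2}.$$
Here $\Omega_S=\{U:U_S\succeq\epsilon I\}$, and $U_S$ consists of the rows indexed by $S$. The algorithm then switches between two index sets $S^1,S^2$, rotates $U^{K+1}$ by the polar factor of its new block, and restarts. It is not linear, but it acts linearly on our instances.

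**Theorem 6.** *Let $\kappa\ge80$, $r\ge1$ and $n=4r$. Let $S^1=\{1,\dots,r\}$, $S^2=\{r+1,\dots,2r\}$ and $0<\epsilon\le1/2$. Suppose that*
$$\eta(K+3)\ge640/L .$$
*Then there is a $\mu$-strongly convex, $L$-smooth $f$ with $\nabla f(X^*)=0$, $U^{*T}U^*=I$ and $U^*_{S^1}=U^*_{S^2}=I/2$, together with a starting point, for which the algorithm is periodic. Both constrained blocks equal $I/\sqrt2$ throughout. The norm of $\nabla g$ is bounded away from zero over all queries and all outputs $U^{K+1}$.*

*Proof.* Take $\sigma^2=1/2$, so that $\ell=L/20$, and put $N=K+1$.

*Step 1. The total step of one period.* Without the projection, one period on $\lambda x^2/2$ multiplies $x$ by a polynomial $M(\lambda)=1-T\lambda+O(\lambda^2)$. Here $T$ is the distance travelled under a constant unit gradient.

Put $A_k=\theta_k^{-2}$ and $A_{-1}=0$, so that $1/\theta_k=A_k-A_{k-1}$. Under a constant unit gradient and starting from zero,
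$$Z^{k+1}=-\eta A_k,\qquad A_kU^{k+1}=A_{k-1}U^k+(A_k-A_{k-1})Z^{k+1}.$$
Since $\theta_K\le2/(K+2)$,
$$T=\frac\eta{A_K}\sum_{k=0}^K(A_k-A_{k-1})A_k\ge\frac{\eta A_K}2\ge\frac{\eta(K+2)^2}8>\frac{4N}\ell .$$

*Step 2. A planar cycle.* For large $q$, the inverse function theorem gives $\lambda_q=2\pi i/(qT)+O(q^{-2})$ with $M(\lambda_q)=e^{-2\pi i/q}$. Identify $\mathbb R^2$ with $\mathbb C$. Start at $1$ and answer each query $x$ with $p=\lambda_qx$. The run closes after $J=qN$ queries, all of which are nonzero when $q$ is large.

In Lemma 2 for $\mathcal H(\ell,\ell)$, we have $v=sy$ with $s=(\ell+\lambda_q)/(\ell-\lambda_q)$. By Step 1, for large $q$,
$$|\arg s|=(1+o(1))\frac{4\pi}{qT\ell}<\frac\pi J .$$
For a $J\times J$ permutation matrix $P$, the matrix $I-P$ is normal, and its nonzero eigenvalues lie in the sector $|\arg z|\le\pi/2-\pi/J$. Hence $\operatorname{Re}\big(\bar s\,y^*(I-P)y\big)\ge0$. Lemma 2 realizes the run on some $h\in\mathcal H(\ell,\ell)$.

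*Step 3. The low rank instance.* Extend $h$ to $\mathbb R^{2r}$ as before, and apply Lemma 6. The gradient of $g$ vanishes in the rows $S^1\cup S^2$ at every query. These blocks therefore stay at $I/\sqrt2$. The projections are inactive and the polar factors equal $I$, so the algorithm follows the cycle. Each output is the first query of the next period, and every query has a nonzero gradient. ∎

On this instance, the accelerated parameters of [1] are $\eta=1/(38L)$ and $K+1=56\sqrt{38\kappa}$, up to rounding. They satisfy the condition of Theorem 6 for $\kappa\ge5000$.

The run meets the boundedness and nondegeneracy hypotheses of [1, Theorem 5]. So the restriction $\eta=O(1/(KL))$ in that theorem is necessary up to a constant. This does not contradict either the local or the global theorem of [1]. It shows that the global one cannot be extended to the parameters of the local one.

## 6 Conclusions

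For periodic linear methods, convergence to critical points on all smooth nonconvex functions limits the local gain over gradient descent to a factor of four, and this factor is asymptotically attained. The factorized low rank problem obeys the same limit up to a constant, when all ranks are allowed. A method with both guarantees must leave this class, for example by adaptive tests or random coefficients.

Two questions remain open.

1. Does (3.1) hold for aperiodic prescribed coefficients under the sole assumption that the gradients tend to zero? Corollary 2 needs descent.
2. Can the rank in Theorem 5 be bounded independently of the method, as it is in Theorem 6?

## Appendix A

*Proof of Theorem 3.*

*Step 1. An attracting cycle.* The violation of (3.1) is strict. So Theorem 1 gives a cycle on some $h\in\mathcal H(\ell',L')$ with $\ell'<\ell$ and $\mu<L'<L$. Fix $\lambda\in(\mu,L')$ such that the numbers $E_k(\lambda)$ are distinct and nonzero. Only countably many $\lambda$ are excluded.

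Mollify $h$, and restore its gradients at the finitely many cycle points by adding small smooth bump functions. This changes the curvature bounds by an arbitrarily small amount.

Near each cycle point $x_i$, replace $h$ by $h+\phi_i(Q_i-h)$, where
$$Q_i(x)=h(x_i)+\langle p_i,x-x_i\rangle+\tfrac\lambda2\|x-x_i\|^2 .$$
The smooth cutoffs $\phi_i$ take values in $[0,1]$, have disjoint supports, and equal one near $x_i$. By letting $\phi_i$ vary slowly in $\log\|x-x_i\|$, we make
$$\|x-x_i\|\,\|\nabla\phi_i\|+\|x-x_i\|^2\|\nabla^2\phi_i\|$$
arbitrarily small. The new Hessian is then $(1-\phi_i)\nabla^2h+\phi_i\lambda I$, up to an arbitrarily small error.

We obtain a $C^\infty$ coercive function, still called $h$, with curvature in a closed subinterval of $(-\ell,L)$. It has the same cycle, and its Hessian is $\lambda I$ near the cycle points. The linearized return map is $M(\lambda)^q$, whose spectral radius is less than one. So the cycle is attracting.

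*Step 2. The cycle can be reached.* Let $\mathcal R$ be the range of $[B,AB,\dots,A^{m-1}B]$. The matrices $A$ and $M(\lambda)$ induce the same map on $\mathbb R^m/\mathcal R$, and its spectral radius is less than one. Modulo $\mathcal R$, each column of the initial state of the cycle is fixed by the $q$-th power of this map. So each column lies in $\mathcal R$.

Hence some inputs $p_0,\dots,p_{T-1}$, with $T=mN$, drive the zero state to the initial state of the cycle. Let $x_0,\dots,x_{T-1}$ be the resulting queries. Let $x_k$ follow the cycle for $k\ge T$.

*Step 3. Supplying these inputs.* Add one scalar variable $t$. The numbers $t_k=E_k(\lambda)$ are distinct and nonzero, and they tend to zero. So there is a smooth compactly supported function $\beta(x,t)$ with these properties:

- It equals $\langle p_k-\nabla h(x_k),x\rangle$ near $(0,t_k)$ for each $k<T$.
- It vanishes on a neighborhood of the compact set $\{(0,t_k):k\ge T\}\cup\{(0,0)\}$.

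For small $\varepsilon>0$, the function
$$\hat h(x,t)=\varepsilon^2h(x/\varepsilon)+\tfrac\lambda2t^2+\varepsilon\beta(x,t)$$
belongs to $\mathcal H(\ell,L)$. By induction, the method started at rest at $(0,1)$ has the queries $(\varepsilon x_k,t_k)$.

This run converges to a cycle of $\hat h$. Near that cycle the Hessian is $\lambda I$, so the cycle is attracting. By continuity, all nearby starting points converge to it as well. ∎

## Appendix B

*Proof of Theorem 4.* Put $c=\ell/(2(L+\ell))\le1/4$. Then $c\kappa\delta\le2(1-\varepsilon)$ and $b\le2(1-\varepsilon)^2$. For large $\kappa$, uniformly in $\ell$, we have $\tau\ge2\delta$ and
$$cb\le2(1-\varepsilon)\delta<2\delta-2\delta^2-4\delta/\kappa\le a\le2\delta .\tag{B.1}$$

*Step 1. The local factor.* At curvature $\lambda$, the characteristic polynomial is
$$\chi_\lambda(z)=(z-1)(z-1+a)+\frac\lambda L\big[bz+(\tau-a)(z-1)\big].$$
With $\rho=1-\delta$, our parameters give
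$$\chi_\mu=(z-\rho)^2,\qquad\chi_L=(z-1)(z-1+\tau)+bz .$$
A real monic quadratic $\chi$ has both roots in $|z|\le\rho$ if and only if $\chi(0)\le\rho^2$ and $\chi(\pm\rho)\ge0$. These conditions are affine in $\lambda$, so it suffices to check $\lambda=L$. For large $\kappa$,
$$\chi_L(0)=1-\tau\le\rho^2,\qquad\chi_L(\rho)\ge b(1-2\delta)-3\delta^2\ge0,\qquad\chi_L(-\rho)\ge\rho(2-\delta-b)\ge0 .$$
Thus $\rho[\mu,L]=1-\delta$.

*Step 2. A frequency inequality.* Let $H(z)=z(z-1+a)/\chi_L(z)$. For $z=e^{i\omega}$ and $t=1-\cos\omega\in[0,2]$, expansion gives
$$|\chi_L|^2(\operatorname{Re}H-c)=b(a-cb)+t\big[2\tau-b-a(2-\tau)-2c\tau^2+2cb(2-\tau)\big]+t^2(1-\tau)(2-4c).$$
The constant term is positive by (B.1), and the quadratic coefficient is nonnegative.

- If $\tau=b+4\delta$, the linear coefficient is at least $\frac32\tau-b-2a>0$.
- If $\tau=1$, the expression is affine in $t$. At $t=2$ it equals $(2-b)(2-a-c(2-b))>0$.

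Hence $\operatorname{Re}H\ge c+\nu$ on the unit circle, for some $\nu>0$.

*Step 3. Global convergence.* Define
$$y_k=x_k-\frac{p_k}L,\qquad d_k=y_k-y_{k-1},\qquad\mathcal E_k=h(x_k)-\frac{\|p_k\|^2}{2L}.$$
The descent lemma gives $\mathcal E_k\ge\min h$. Apply (1.2) for the curvature interval $[-\ell,L]$, with $i=k-1$ and $j=k$. Substituting $x_k-x_{k-1}=d_k+(p_k-p_{k-1})/L$ yields
$$\mathcal E_k-\mathcal E_{k-1}\le\langle p_k,d_k\rangle+cL\|d_k\|^2 .\tag{B.2}$$

With $z$ as the forward shift, (4.1) reads $\chi_L(z)p=-Lz(z-1+a)d$. So $p$ is $-L$ times the output of the stable causal filter $H$ with input $d$, plus an exponentially decaying sequence.

Sum (B.2) over $1\le k\le T$. Apply Parseval's identity and Step 2 to the sequence $d$ truncated at $T$. For a constant $C_0$ independent of $T$,
$$\min h-\mathcal E_0\le-\nu L\sum_{k=1}^T\|d_k\|^2+C_0\Big(\sum_{k=1}^T\|d_k\|^2\Big)^{1/2}.$$
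Thus $d$ is square summable. Since $H$ is stable, so is $p$. ∎

## References

[1] H. Li and Z. Lin. Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.

[2] D. Zhou, Y. Cao and Q. Gu. Accelerated factored gradient descent for low-rank matrix factorization. AISTATS, 2020.

[3] Z. Feng and H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.

[4] B. Wen, X. Chen and T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim., 2017.

[5] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NIPS, 2015.

[6] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre and I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504.

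[7] K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.

[8] P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[9] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[10] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[11] M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

[12] V. Ugrinovskii, I. Petersen and I. Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems. IEEE Control Syst. Lett., 2022.

[13] B. Van Scoy and L. Lessard. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168.

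[14] J. Zhang, J. Carrasco and W. Heath. Duality bounds for discrete-time Zames–Falb multipliers. arXiv:2008.11975.

[15] P. Seiler and J. Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468.

[16] D. Wang, W. Chen, S. Z. Khong and L. Qiu. On the phases of a complex matrix. Linear Algebra Appl., 2020.

[17] A. Eremenko and A. Fryntov. Remarks on the Obrechkoff inequality. Proc. Amer. Math. Soc., 2016.

[18] K. Murasugi and A. Stoimenow. The Alexander polynomial of planar even valence graphs. Adv. Appl. Math., 2003.

[19] A. Baernstein II. Integral means, univalent functions and circular symmetrization. Acta Math., 1974.

[20] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[21] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

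[22] R. T. Rockafellar. Convex Analysis. Princeton University Press, 1970.

[23] T. Ransford. Potential Theory in the Complex Plane. Cambridge University Press, 1995.
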